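# One-Dimensional Gromov-Wasserstein Requires Near-Quadratic Time under SETH

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sliced Gromov-Wasserstein discrepancy ($SGW$) was built on the claim that sorting solves the Gromov-Wasserstein ($GW$) problem between two sets of $n$ real numbers. This claim has counterexamples, but they leave open that another formula or algorithm achieves the announced $O(n\log n)$ complexity. We show that none does, unless the Strong Exponential Time Hypothesis (SETH) fails: $GW$ on the line, with squared distances and uniform weights, cannot be computed in time $O(n^{2-\delta})$ for any $\delta>0$. The bound extends to $SGW$ in every fixed dimension and to high-precision approximation. It holds even for the task of deciding whether sorting is optimal on a given input. We then give a sufficient test for the optimality of sorting that runs in time $O(n\log n)$. For any two point clouds made of nearly orthogonal vectors of comparable lengths, a random slice passes this test with high probability.

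## 1 Introduction

Slicing is one of the main ways of applying Optimal Transport to large datasets. The Wasserstein distance on the line is computed by a sort, so averaging it over random projections costs $O(n\log n)$ per direction. The Gromov-Wasserstein ($GW$) distance [1] compares distributions through their internal distances and leads to a non-convex program, which makes such a shortcut even more desirable.

Vayer, Flamary, Tavenard, Chapel and Courty [2] introduced Sliced Gromov-Wasserstein ($SGW$) for this purpose. Their algorithm rests on the statement that, for squared distances on the line, the increasing or the decreasing matching is always optimal. Beinert, Heiss and Steidl [3] disproved this statement. Both they and the erratum to [2] observe that it nevertheless often holds in simulations.

Later work has clarified the structure of the problem. Dumont, Lacombe and Vialard [4] study its optimal plans, prove that sorting is optimal for certain measures with two components, and ask for sharper conditions. Sturm [5] had already treated symmetric densities. Zhang et al. [6] relate the optimality of sorting to the minimizer of a dual problem in one scalar variable, and Ryner et al. [7] give a global solver in low dimension. Other authors recover a fast formula by changing the cost to an inner product [8], or by changing the slicing scheme [9]. On the negative side, $GW$ is NP-hard between general finite metric spaces [10, 11]. To our knowledge, no published result excludes an exact $O(n\log n)$ algorithm for the problem posed in [2].

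In this paper we exclude it under SETH, together with every algorithm running in time $O(n^{2-\delta})$. The proof shows that $GW$ on the line contains a pattern matching problem: locating the best translate of one point set inside a larger one. We tune the construction so that sorting is optimal exactly when no good translate exists. Hence no necessary and sufficient condition for the optimality of sorting can be checked in time $O(n^{2-\delta})$. A sufficient condition can be checked quickly, however. We give one, and use it to prove that the algorithm of [2] is exact on most slices of a large class of high-dimensional clouds.

**Notations.** $S_n$ is the set of permutations of $\{1,\dots,n\}$. We write $Id$ for the identity and $anti\text{-}Id$ for $i\mapsto n+1-i$. A list of numbers is *centered* if its sum is zero. The area of $D\subset\mathbb R^2$ is $|D|$, and $P_\theta(x)=\langle x,\theta\rangle$. We write $f\asymp g$ when $f/g$ lies between two positive constants. Running times refer to a word RAM with logarithmic word size, and count arithmetic operations when the inputs are real.

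## 2 Gromov-Wasserstein distance on the line

**Definition and basic properties.** Let $\mu$ and $\nu$ be the uniform measures on $x_1<\dots<x_n$ and $y_1<\dots<y_n$. Their $GW$ cost for squared distances is

$$GW^2(\mu,\nu)=\min_\pi\sum_{i,j,k,l}\big((x_i-x_k)^2-(y_j-y_l)^2\big)^2\pi_{ij}\pi_{kl},$$

where $\pi$ ranges over the couplings of $\mu$ and $\nu$. The cost of a permutation $\sigma$ is

$$J(\sigma)=\frac1{n^2}\sum_{i,k}\big((x_i-x_k)^2-(y_{\sigma(i)}-y_{\sigma(k)})^2\big)^2 .$$

Translating either list, or multiplying it by a positive number, does not change the optimal permutations. For centered lists, expanding the squares gives $J=J_0-4\Phi$, where $J_0$ depends only on moments of the two lists and

$$\Phi=Q+2C^2,\qquad Q(\sigma)=\frac1n\sum_i x_i^2y_{\sigma(i)}^2,\qquad C(\sigma)=\frac1n\sum_i x_iy_{\sigma(i)}. \tag{1}$$

In particular $J(\sigma)$ can be evaluated in time $O(n)$. The same expansion holds for couplings, and $\Phi$ is convex in the coupling. By Birkhoff's theorem, $GW^2(\mu,\nu)=\min_\sigma J(\sigma)$. These facts appear in [2] and are not affected by the erratum. We say that *sorting is optimal* if $Id$ or $anti\text{-}Id$ maximizes $\Phi$.

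For measures on $\mathbb R^q$, the sliced discrepancy is

$$SGW(\mu,\nu)=\mathbb E_\theta\, GW^2(P_\theta\#\mu,P_\theta\#\nu),$$

with $\theta$ uniform on the unit sphere. The algorithm of [2] averages $\min\{J(Id),J(anti\text{-}Id)\}$ over $L$ random directions.

**Computational aspects.** An instance of Orthogonal Vectors (OV) consists of vectors $u_1,\dots,u_k$ and $v_1,\dots,v_k$ in $\{0,1\}^d$. The question is whether $\langle u_i,v_j\rangle=0$ for some $i,j$.

SETH [12] states that for every $\delta>0$ there is a clause width for which satisfiability of CNF formulas in $m$ variables cannot be decided in time $O(2^{(1-\delta)m})$. We allow bounded-error randomized algorithms. Its nondeterministic version NSETH [13] makes the same statement about nondeterministic algorithms for unsatisfiability. We use two standard consequences of Williams' reduction [14, 13]. For every $\delta>0$ there is a constant $c$ such that, in dimension $d=\lceil c\log k\rceil$:

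- under SETH, OV cannot be decided in time $O(k^{2-\delta})$;
- under NSETH, the absence of an orthogonal pair cannot be certified in nondeterministic time $O(k^{2-\delta})$.

## 3 From Orthogonal Vectors to Sliced Gromov-Wasserstein

We first state the reduction, which is unconditional, and derive the lower bounds from it. We then turn to inputs on which sorting can be certified. Complete proofs are in the supplementary materials.

**Hardness of the assignment problem in 1D.**

**Theorem 3.1 (Optimality of sorting encodes Orthogonal Vectors).** *There is a deterministic algorithm that maps an OV instance to integers $x_1<\dots<x_n$ and $y_1<\dots<y_n$ of $O(\log n)$ bits, with $n=O(kd)$, in time $O(n\log n)$, such that:*

- *if there is no orthogonal pair, the optimal permutations are exactly $Id$ and $anti\text{-}Id$;*
- *if there is an orthogonal pair, neither $Id$ nor $anti\text{-}Id$ is optimal.*

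*Sketch of the proof.* We start from a configuration with three clusters for $x$ and four for $y$. Up to reflection it has exactly two optimal plans. One is the sorted plan. In the other, a small cluster of $y$ is matched to part of a cluster of $x$.

We write a *pattern* inside the former cluster and a *text* inside the latter, both at a small scale. For the second plan, the first-order terms of $\Phi$ do not depend on which text points are chosen. The second-order terms give the least-squares cost of matching the pattern into the text, up to translation. This matching problem encodes OV. Finally we move two clusters slightly, so that the value of the sorted plan falls between the two possible outcomes. ∎

**Lower bounds for $GW$ and $SGW$.**

**Theorem 3.2 (No strongly subquadratic algorithm).** *There are absolute constants $c_0,c_1$ with the following property. Consider uniform measures on $n$ distinct points with integer coordinates of absolute value at most $n^{c_0}$. Under SETH, for every $\delta>0$, none of the following tasks can be done in time $O(n^{2-\delta})$:*

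1. *deciding whether sorting is optimal on the line;*
2. *finding an optimal permutation on the line;*
3. *computing $GW^2$ on the line, exactly or within a factor $1+n^{-c_1}$;*
4. *computing $SGW$ in any fixed dimension, exactly or within a factor $1+n^{-c_1}$.*

*Under NSETH, there is no sound and complete system of certificates for the optimality of sorting that can be verified deterministically in time $O(n^{2-\delta})$.*

Item 3 rules out a running time of $n^{2-\delta}\,\mathrm{polylog}(1/\varepsilon)$ for relative error $\varepsilon$. It also separates $GW$ from the Wasserstein and inner product $GW$ distances, which take time $O(n\log n)$ on the line [8].

**Remark.** The construction also shows, without any hypothesis, that the pair $\{Id,anti\text{-}Id\}$ cannot be replaced by a short list. For infinitely many $n$, a subset of $S_n$ that contains an optimal permutation for every sorted input has $2^{\Omega(n)}$ elements.

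**A fast sufficient test.** Let $x$ and $y$ be centered. For $s\ge0$, count the points in the two tails:

$$n_x^+(s)=\#\{i:x_i>s\},\qquad n_x^-(s)=\#\{i:x_i<-s\}.$$

Let $I_x(s)$ be the closed interval with these two endpoints, and define $I_y(t)$ in the same way. The *ambiguous region* is

$$\mathcal A=\big\{(s,t):\ 0<s<\max_i|x_i|,\ \ 0<t<\max_j|y_j|,\ \ I_x(s)\cap I_y(t)\ne\emptyset\big\}.$$

It is a thin band when both lists are finely spaced and nearly symmetric. Put $C_+=C(Id)$ and $C_-=-C(anti\text{-}Id)$. Both numbers are positive.

**Theorem 3.3 (Area test).** *If*

$$6\,|\mathcal A|<\min(C_+,C_-), \tag{2}$$

*then every optimal permutation is $Id$ or $anti\text{-}Id$. Condition (2) can be checked in time $O(n\log n)$.*

This is a quantitative, finite counterpart on the line of Sturm's result for symmetric densities [5]. The two lists may have different shapes.

**Sorting on random slices.** The hard instances for $SGW$ lie on a line. When the data are spread over many directions, the random projection itself produces the symmetry that (2) requires.

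**Theorem 3.4 (Exactness on random slices).** *Fix $\Lambda\ge1$ and $K>0$. Let $X_1,\dots,X_n,Y_1,\dots,Y_n\in\mathbb R^q$ have norms in $[1,\Lambda]$, and suppose that*

$$|\langle X_i,X_j\rangle|,\ |\langle Y_i,Y_j\rangle|\le(\log n)^{-K-5}\qquad\text{for all } i\ne j .$$

*For a uniform direction $\theta$, the centered and sorted projections satisfy (2) with probability $1-O((\log n)^{-K})$. The implied constant depends only on $\Lambda$ and $K$.*

The clouds are deterministic, and nothing is assumed about their relative position. It is enough that each satisfies the hypothesis after its own translation and dilation. The hypothesis is also preserved by the isometric embeddings used in [2] to compare clouds of different dimensions. For example, by Hoeffding's inequality it holds with high probability for independent uniform points of $\{\pm q^{-1/2}\}^q$ once $q\ge(\log n)^{2K+12}$.

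**Computational aspects.** Adding the test (2) to the algorithm of [2] does not change its complexity. Under the hypothesis of Theorem 3.4, all $L$ slices are then certified exact with probability $1-O(L(\log n)^{-K})$.

## 4 Discussion and conclusion

Under SETH, the $O(n\log n)$ solution announced for one-dimensional $GW$ cannot be repaired by any algorithm. Even recognizing the inputs on which the original formula is correct takes $n^{2-o(1)}$ time. The formula is nevertheless exact, with a quickly checked certificate, on most slices of nearly orthogonal data.

These results have limits. The lower bound concerns exact and high-precision computation, and does not exclude fast algorithms at a fixed accuracy. Theorem 3.4 is asymptotic and says nothing about shapes in two or three dimensions. Finally, the reduction uses a cancellation specific to squared distances, and we do not know whether the same bound holds for the cost $|x-x'|$.

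# Supplementary materials

## 5 Proof for the reduction

This section proves Theorem 3.1. All implied constants are absolute. By repeating vectors, we may assume that $k$ is odd and larger than a suitable absolute constant.

### 5.1 Matching a pattern into a text

Consider a *text* $\xi_1<\dots<\xi_M$ and a *pattern* $\eta_1<\dots<\eta_N$. The cost of an injection $f:\{1,\dots,N\}\to\{1,\dots,M\}$ is

$$E(f)=\min_{t\in\mathbb R}\sum_{p=1}^N(\xi_{f(p)}-\eta_p-t)^2 .$$

Minimizing $E$ is the partial matching problem of Rote [15]. Bringmann et al. [16] proved that its analogue with absolute values is OV-hard. The next lemma gives a version for squares. It follows their idea of using two slightly different periods, so that a translation aligns one pair of gadgets at a time.

**Lemma 5.1.** *From an OV instance one can construct, in time $O(N\log N)$, an integer pattern of size $N=k(d+2)$, an integer text of size $M=100N$, and an integer $\tau\ge0$. All these numbers have absolute value $N^{O(1)}$. If there is an orthogonal pair then $\min E\le\tau$. Otherwise $\min E\ge\tau+\frac12$.*

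*Proof.* Define sets of integers

$$U_i=\{0,3d\}\cup\{c+d\,u_i(c):1\le c\le d\},$$

$$V=\bigcup_{j=1}^k\Big(7dj+\big(\{0,1,\dots,d\}\cup\{c+d:v_j(c)=0\}\cup\{3d\}\big)\Big).$$

Each $U_i$ has $d+2$ elements. Two elements of $V$ differ by $3d$ only if they are the endpoints of one block. Hence

$$z+U_i\subset V\iff z=7dj\ \text{ for some $j$ with }\langle u_i,v_j\rangle=0. \tag{3}$$

The pattern is the union of the $k$ groups

$$2k(7di+U_i)+2i,\qquad 1\le i\le k .$$

Any two of its points are at least $2k$ apart. The text consists of the points $2kl$ for $l\in V$ and the points $2kl\pm1$ for integers $|l|\le20dk$. These are at most $100N$ points, and we add further points of the form $2kl\pm1$ to reach exactly $100N$. The text is contained in $Z=2k\mathbb Z+\{-1,0,1\}$. Set

$$\tau=2(d+2)\sum_{h=1}^{(k-1)/2}(2h-1)^2 .$$

Translate the pattern by $t=2m+r$, where $m\in\mathbb Z$ and $|r|\le1$. Modulo $2k$, all points of group $i$ then equal $2h+r$, where $h\equiv i+m \pmod k$ and $|h|\le(k-1)/2$. Each such $h$ occurs for exactly one group. If $h\ne0$, the points of the group are at distance $|2h+r|-1$ from $Z$. Pairing $h$ with $-h$, the squared distances of these groups to $Z$ add up to

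$$\tau+(d+2)(k-1)r^2. \tag{4}$$

The group with $h=0$ occupies $2k(z+U_i)+r$ for some $i$ and some integer $z$.

Suppose there is no orthogonal pair. By (3), some point of $2k(z+U_i)$ is missing from the text. The corresponding pattern point is at distance at least $1-|r|$ from the text. Every injection therefore costs at least $\tau+r^2+(1-|r|)^2\ge\tau+\frac12$ at this translation.

Suppose instead that $\langle u_i,v_j\rangle=0$, and take $t=14kd(j-i)-2i$. Then $r=0$, and group $i$ lies in the text. Every translated pattern point is within $k-1$ of a multiple $2kl$ with $|l|\le20dk$. Different points have different $l$, since they are at least $2k$ apart. Send each point outside group $i$ to the nearer of its two points $2kl\pm1$. This defines an injection, whose cost is at most $\tau$ by (4). ∎

### 5.2 A configuration with two optimal plans

The following configuration is a refinement of the counterexample in [3]. Let

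$$a=\tfrac1{20},\qquad \rho=\tfrac1{2000},\qquad b=a-\rho,\qquad n=2000N,$$

so that $an=M$ and $\rho n=N$. Define two sorted lists with repetitions.

| Value in $x^0$ | $-1$ | $0$ | $1$ |
|---|---|---|---|
| Multiplicity | $an$ | $(1-2a)n$ | $an$ |

| Value in $y^0$ | $w_1$ | $w_2$ | $w_3$ | $w_4$ |
|---|---|---|---|---|
| Multiplicity | $(a+b)n$ | $(1-2a-b)n$ | $bn$ | $\rho n$ |

Here

$$w_1=-1-2\rho,\qquad w_4=1-2\rho,\qquad w_3=\frac{(1-2b)(1+2\rho)-8\rho}{1+2b},$$

and $w_2$ is the number that makes $y^0$ centered. These are fixed rational numbers, with $0.06<w_2<0.08$ and $0.81<w_3<0.82$.

Write $\Phi^0,Q^0,C^0$ for the quantities (1) of these lists. A permutation $\sigma$ has *type S* (sorted) or *type P* (pattern) if all its pairs $(x^0_i,y^0_{\sigma(i)})$ belong to the corresponding list:

$$\text{S}:\quad(-1,w_1),\ (0,w_1),\ (0,w_2),\ (1,w_3),\ (1,w_4);$$

$$\text{P}:\quad(-1,w_1),\ (0,w_2),\ (0,w_3),\ (1,w_1),\ (1,w_4).$$

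Both types occur, and $Id$ has type S.

**Lemma 5.2.** *The maximizers of $\Phi^0$ with $C^0\ge0$ are exactly the permutations of type S or P.*

*Proof.* Since $x^0$ is symmetric, replacing $\sigma$ by $\sigma\circ anti\text{-}Id$ preserves $Q^0$ and changes the sign of $C^0$. So there are maximizers with $C^0\ge0$. Fix one. Call $w_1,w_3,w_4$ the *outer* values. They account for $(2a+b)n$ entries of $y^0$. Note that $|C^0|\le a(w_4-w_1)=1/10$ for every permutation.

*Every $\pm1$ is matched with an outer value.* Otherwise some $\pm1$ is matched with $w_2$. By counting, some outer value $w$ is matched with $0$. Exchanging these two partners raises $Q^0$ by $(w^2-w_2^2)/n$ and changes $C^0$ by $\pm(w-w_2)/n$. It therefore raises $\Phi^0$ by at least

$$\frac{|w-w_2|}{n}\big(|w+w_2|-4|C^0|\big)>0 .$$

*Every $-1$ is matched with $w_1$.* Exactly $bn$ outer entries are matched with $0$, so at least $an$ copies of $w_1$ are matched with $\pm1$. If some $-1$ had a partner larger than $w_1$, then some $+1$ would have partner $w_1$. Exchanging these partners would preserve $Q^0$ and raise $C^0$, hence raise $\Phi^0$.

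It remains to maximize over the permutations with these two properties. Let $W$ be drawn uniformly from the $bn$ outer entries matched with $0$. With $T=2\rho+bw_3$ and a constant $Q_{\rm out}$, we have

$$Q^0=Q_{\rm out}-b\,\mathbb EW^2,\qquad C^0=T-b\,\mathbb EW .$$

Consequently

$$\Phi^0=Q_{\rm out}+\mathbb E\,\varphi(W)-2b^2\operatorname{Var}W,\qquad \varphi(w)=-bw^2+2(T-bw)^2 .$$

The function $\varphi$ is strictly concave because $b<1/2$. By the choice of $w_3$,

$$\varphi(w_3)-\varphi(w_1)=-b(w_3-w_1)\big((1-2b)(w_1+w_3)+4T\big)=0 .$$

As $w_4>w_3>w_1$, it follows that $\varphi(w_4)<\varphi(w_3)$. The maximum is thus attained exactly when $W\equiv w_1$ or $W\equiv w_3$. These cases are the types S and P, and both have $C^0>0$. ∎

### 5.3 Writing the pattern and the text into the clusters

Take the instance given by Lemma 5.1. Let $R$ be the largest of $n$, $\tau$, the $|\xi_i|$ and the $|\eta_p|$, and let $\varepsilon=R^{-5}$. Subtract from the pattern its mean. This leaves $E$ unchanged and gives $|\eta_p|\le2R$.

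For a parameter $\gamma$ with $|\gamma|\le1/100$, modify $x^0$ and $y^0$ as follows:

- replace the copies of $1$ by $1+\varepsilon\xi_i$, and the copies of $-1$ by $-(1+\varepsilon\xi_i)$, for $1\le i\le M$;
- replace the copies of $w_4$ by $w_4+4\rho\varepsilon\eta_p$, for $1\le p\le N$;
- replace $w_3$ by $w_3+\gamma$, and $w_2$ by $w_2-b\gamma/(1-2a-b)$.

Index the new lists $x,y$ in increasing order. Both are centered, $x$ is symmetric, and the clusters keep their order. The type of a permutation still refers to $x^0,y^0$.

A permutation of type P determines an injection $f$: the point $w_4+4\rho\varepsilon\eta_p$ is matched with $1+\varepsilon\xi_{f(p)}$. Every injection arises in this way.

**Lemma 5.3.** *Let $\kappa=8\rho^2\varepsilon^2/N$ and*

$$\Phi_*=\frac{w_1^2}{n}\sum_ix_i^2+(1+2\rho)\,\kappa\sum_p\eta_p^2 .$$

*For every $\gamma$ as above, and every permutation $\sigma$ of type P with injection $f$,*

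$$\Phi(\sigma)=\Phi_*-\kappa E(f)+O(\varepsilon^3R^3). \tag{5}$$

*Proof.* Put $e_p=\varepsilon\xi_{f(p)}$ and $g_p=4\rho\varepsilon\eta_p$. Let a bar denote the average over $p$, so that $\bar g=0$. The entries that depend on $\gamma$ are matched with $0$ and do not contribute to (1). Every nonzero $x_i$ is matched with $w_1$ or with a pattern point. Using $\sum_ix_i=0$, $w_4-w_1=2$ and $w_4+w_1=-4\rho$, we get

$$Q=\frac{w_1^2}n\sum_ix_i^2+\rho\,\overline{(1+e)^2(2+g)(g-4\rho)},\qquad C=\rho\,\overline{(1+e)(2+g)} .$$

Up to errors $O(\varepsilon^3R^3)$, this gives

$$Q-\frac{w_1^2}n\sum_ix_i^2=-8\rho^2\big(1+2\bar e+\overline{e^2}\big)+(4\rho-8\rho^2)\,\overline{eg}+\rho\,\overline{g^2},$$

$$2C^2=8\rho^2\big(1+2\bar e+\bar e^{\,2}+\overline{eg}\big).$$

The sum of the right-hand sides is

$$-8\rho^2\operatorname{Var}(e)+4\rho\,\overline{eg}+\rho\,\overline{g^2}=-8\rho^2\operatorname{Var}(e-\varepsilon\eta)+8\rho^2(1+2\rho)\varepsilon^2\,\overline{\eta^2}.$$

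Since $\operatorname{Var}(e-\varepsilon\eta)=\varepsilon^2E(f)/N$, this is (5). ∎

*Proof of Theorem 3.1.*

**Choice of $\gamma$.** The value $\Phi(Id)$ is a quadratic polynomial $S(\gamma)$, whose coefficients are computed in time $O(n)$. Under $Id$, the second cluster of $y$ is matched with $0$, and the third with points $1+O(\varepsilon R)$. Therefore

$$S'(\gamma)=2b(w_3+\gamma)+4b\,C(Id)+O(\varepsilon R).$$

Since $C(Id)>0$, this derivative lies between $b$ and an absolute constant for $|\gamma|\le1/100$.

By Lemma 5.2, the types S and P have the same value of $\Phi^0$. This value is $2aw_1^2$, by the computation of Lemma 5.3 with $\varepsilon=0$. Both $S(0)$ and $\Phi_*-\kappa(\tau+\frac14)$ are within $O(\varepsilon R)$ of it. Bisection thus finds, in $O(\log R)$ steps, a number $\gamma\in\varepsilon^3\mathbb Z$ with $\gamma=O(\varepsilon R)$ and

$$\Phi(Id)=\Phi_*-\kappa\big(\tau+\tfrac14\big)+O(\varepsilon^3). \tag{6}$$

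**Separation of equal points.** In each list, replace every group of $m$ equal entries $z$ by the points $z+(2j-m-1)\varepsilon^3/n$, for $1\le j\le m$. The entries are now distinct, both lists are still centered, and $x$ is still symmetric. Every value of $\Phi$ changes by $O(\varepsilon^3)$, so (5) and (6) remain true. Their error terms are $O(\kappa/R)$, because $\varepsilon R^3N\le1/R$. For every $\sigma$ of type P we obtain

$$\Phi(\sigma)-\Phi(Id)=\kappa\Big(\tau+\tfrac14-E(f)+O(1/R)\Big). \tag{7}$$

By the symmetry of $x$, we also have $\Phi(\sigma\circ anti\text{-}Id)=\Phi(\sigma)$ for every $\sigma$.

**Every maximizer has type S or P, up to reflection.** All entries are within $O(\varepsilon R)$ of those of $x^0,y^0$. Hence $\Phi-\Phi^0=O(R^{-4})$ uniformly on $S_n$. The values of $\Phi^0$ belong to $(cn^2)^{-1}\mathbb Z$ for an absolute integer $c$, and $R\ge n$. For large $n$, every maximizer of $\Phi$ therefore maximizes $\Phi^0$. By Lemma 5.2, it has type S or P, possibly after composition with $anti\text{-}Id$.

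**A maximizer of type S is $Id$.** Let $\sigma\ne Id$ have type S. Write $\tilde y_l=y_{\sigma(l)}$, and choose $i<j$ with $\tilde y_i>\tilde y_j$. Maximizing $\Phi$ is equivalent to maximizing $\sum_{l,m}(x_l-x_m)^2(\tilde y_l-\tilde y_m)^2$. Exchanging the partners of $i$ and $j$ changes this sum by

$$2(x_j-x_i)(\tilde y_i-\tilde y_j)\sum_{l\ne i,j}(x_i+x_j-2x_l)(\tilde y_i+\tilde y_j-2\tilde y_l). \tag{8}$$

The five pairs defining type S form a chain for the coordinatewise order. Since $(i,j)$ is an inversion, the pairs of $i$ and $j$ in this chain are equal or share a coordinate. They are thus equal or consecutive, and their midpoint is comparable with all five pairs. So every term of the sum in (8) is nonnegative when evaluated at $x^0,y^0$.

Moreover, a fixed fraction of these terms is bounded below by a positive constant. If $x^0_i=x^0_j=1$, take the indices $l$ with $x^0_l=-1$. Otherwise $x_i^0,x_j^0\le0$, and we take those with $x^0_l=1$. Passing to $x,y$ changes each term by $O(\varepsilon R)$, so (8) is positive. Hence $\sigma$ is not a maximizer.

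**Conclusion.** If there is an orthogonal pair, some $f$ has $E(f)\le\tau$. By (7), a permutation of type P is then strictly better than $Id$, and so also than $anti\text{-}Id$.

If there is no orthogonal pair, every $f$ has $E(f)\ge\tau+\frac12$. By (7), every permutation of type P is strictly worse than $Id$. The maximizers are then exactly $Id$ and $anti\text{-}Id$.

Finally, all entries are bounded rationals with a common denominator $O(nR^{15})$, and $R=n^{O(1)}$. Clearing this denominator gives integers of $O(\log n)$ bits. The whole construction takes time $O(n\log n)$. ∎

## 6 Lower bounds for $GW$ and $SGW$

*Proof of Theorem 3.2.* Choose $c_0$ so that the integers of Theorem 3.1 are bounded by $n^{c_0}$. We may assume $\delta<1$. For $d=O(\log k)$ we have $n=O(k\log k)$. An $O(n^{2-\delta})$ algorithm for task 1 would then decide OV in time $O(k^{2-\delta/2})$, contradicting SETH.

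The reduction is deterministic, and sorting is optimal exactly when there is no orthogonal pair. The same argument therefore gives the statement under NSETH.

Since $J(\sigma)$ is computed in linear time, an optimal permutation or the exact value of $GW^2$ settles task 1. The number $n^2GW^2$ is an integer between $0$ and $16n^{4c_0+2}$. For $c_1=4c_0+3$ and large $n$, it is recovered by rounding from an approximation within a factor $1+n^{-c_1}$. This proves items 2 and 3.

For item 4, place both lists on the first coordinate axis of $\mathbb R^q$. Projection on $\theta$ multiplies them by $\theta_1$, so

$$SGW=\mathbb E[\theta_1^4]\;GW^2=\frac{3}{q(q+2)}\,GW^2 .$$

Item 4 follows from item 3. ∎

*Proof of the Remark.* The construction of Section 5.3 applies to any integer text and pattern with $M=100N$ and $N$ large. Take the text $\{1,\dots,M\}$ and $\tau=0$. As pattern, take any $N$-element subset of the text that contains $1$ and $M$.

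The inclusion has $E=0$. For any other injection, the differences between matched text and pattern points are integers that are not all equal, so $E\ge\frac12$. By (7) and the two steps following it, every maximizer is, up to reflection, of type P with $f$ the inclusion. The pattern can thus be read from the permutation. There are $\binom{M-2}{N-2}=2^{\Omega(n)}$ such patterns. ∎

## 7 Proof for the area test

Let $x,y$ be centered and increasing, and put $A=|\mathcal A|$. Define

$$F(u)=\#\{i:x_i\le u\},\qquad G(v)=\#\{j:y_j\le v\}.$$

For $i\ne j$, define the region

$$D_{ij}=\begin{cases}\{(u,v):u\ge x_i,\ v<y_j,\ F(u)\le G(v)\}&\text{if } i<j,\\[2pt] \{(u,v):u<x_i,\ v\ge y_j,\ F(u)>G(v)\}&\text{if } i>j,\end{cases}$$

and let $D_{ii}=\emptyset$. These regions lie in $[x_1,x_n]\times[y_1,y_n]$, and $|D_{ij}|>0$ when $i<j$.

For a polynomial $c(u,v)$, Hoeffding's classical covariance identity takes the form

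$$\sum_i\big(c(x_i,y_i)-c(x_i,y_{\sigma(i)})\big)=\sum_i\iint_{D_{i\sigma(i)}}\partial_u\partial_vc\;du\,dv. \tag{9}$$

To see this, write $c(x_i,y_j)$ as the integral of $\partial_u\partial_vc$ over $[x_i,x_n]\times[y_j,y_n]$, plus terms that depend on only one index. Those terms cancel in (9). The left side becomes the integral of $\partial_u\partial_vc$ against

$$\min(F(u),G(v))-\#\{i:x_i\le u,\ y_{\sigma(i)}\le v\}.$$

Where $F\le G$, this counts the indices with $x_i\le u$ and $y_{\sigma(i)}>v$, and these satisfy $i<\sigma(i)$. Where $F>G$, it counts those with $x_i>u$ and $y_{\sigma(i)}\le v$, and these satisfy $i>\sigma(i)$. This proves (9).

**Lemma 7.1.** *Every region $D=D_{ij}$ satisfies $\iint_Duv\,du\,dv\ge-3A\,|D|$.*

*Proof.* We ignore sets of area zero. Say that $(u,v)$ is *above* if $F(u)<G(v)$, and *below* if $F(u)>G(v)$. Take $0<s<\max|x_i|$ and $0<t<\max|y_j|$ with $(s,t)\notin\mathcal A$. We have $F(s)=n-n_x^+(s)$ and $F(-s)=n_x^-(s)$, and similarly for $G$. Since $F$ and $G$ are nondecreasing, one of two cases holds:

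- (a) $\min I_x(s)>\max I_y(t)$. Then $(\pm s,t)$ are above and $(\pm s,-t)$ are below.
- (b) $\max I_x(s)<\min I_y(t)$. Then $(-s,\pm t)$ are above and $(s,\pm t)$ are below.

In both cases $(-s,t)$ is above and $(s,-t)$ is below.

Suppose $i<j$. Then $(s,-t)\notin D$. If $(-s,t)\in D$, then $D$ also contains $(s,t)$ in case (a), and $(-s,-t)$ in case (b). So the four points $(\pm s,\pm t)$ together contribute a nonnegative amount to the integral. It follows that

$$\iint_Duv\ge-\iint_B|uv|,\qquad B=\{(u,v)\in D:\ uv<0,\ (|u|,|v|)\in\mathcal A\}.$$

Clearly $|B|\le\min(|D|,2A)$. We claim that $|uv|\le A+|D|$ on $B$.

- Let $(-s,t)\in B$ with $s,t>0$. Each $(s',t')\in(0,s)\times(0,t)$ outside $\mathcal A$ has $(-s',t')$ above, and hence in $D$. Thus $st\le A+|D|$.
- Let $(s,-t)\in B$ with $s,t>0$. Each $(s',t')\in(0,s)\times(0,t)$ satisfies $F(s')\le F(s)\le G(-t)\le G(-t')$. So $(s',-t')$ is not below, and $(s',t')\in\mathcal A$. Thus $st\le A$.

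Therefore

$$\iint_B|uv|\le A|B|+|D||B|\le A|D|+2A|D| .$$

The case $i>j$ is the same, with the two coordinates exchanged and "above" exchanged with "below". Whether the inequality between $F$ and $G$ in the definition of $D$ is strict plays no role. ∎

*Proof of Theorem 3.3.* Let $\sigma\ne Id$ satisfy $C(\sigma)\ge0$. The rearrangement inequality gives $C(\sigma)\le C_+$, so

$$C_+^2-C(\sigma)^2\ge C_+\big(C_+-C(\sigma)\big).$$

Apply (9) to $c(u,v)=u^2v^2+2C_+uv$, and then Lemma 7.1:

$$\Phi(Id)-\Phi(\sigma)\ge\frac1n\sum_i\iint_{D_{i\sigma(i)}}(4uv+2C_+)\ge\frac2n\,(C_+-6A)\sum_i|D_{i\sigma(i)}| .$$

This is positive, by (2) and because $\sigma(i)>i$ for some $i$.

If $C(\sigma)<0$, replace $y$ by $-y$ and sort again. This preserves $\mathcal A$ and exchanges $C_+$ with $C_-$. The same argument then shows that $\sigma$ is either $anti\text{-}Id$ or strictly worse than it.

To compute $A$, sort the numbers $|x_i|$ and $|y_j|$. They cut each axis into at most $n$ intervals on which $I_x$ or $I_y$ is constant. Both endpoints of $I_y(t)$ are nonincreasing in $t$. For each value of $I_x(s)$, the set of $t$ with $I_x(s)\cap I_y(t)\neq\emptyset$ is therefore an interval, found by binary search. The total time is $O(n\log n)$. ∎

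## 8 Proof for random slices

We prove Theorem 3.4. The second-moment argument is in the spirit of Diaconis and Freedman [17], but it must reach the extreme tails, where a single point can make sorting fail. Constants depend only on $\Lambda$ and $K$, and we may assume that $n$ is large. Put $\lambda=\log n$ and $\varepsilon=\lambda^{-K-5}$.

**Gaussian projections.** The mean $\bar X$ of the first cloud satisfies $|\langle X_i,\bar X\rangle|\le\varepsilon+\Lambda^2/n$ and $\|\bar X\|^2\le\varepsilon+\Lambda^2/n$. After centering, the cloud therefore has norms $r_i\asymp1$ and pairwise inner products $O(\varepsilon)$. Condition (2) is invariant under dilations, so we may replace $\theta$ by a standard Gaussian vector.

The projections are then jointly Gaussian, with mean zero, standard deviations $r_i$ and correlations $O(\varepsilon)$. They sum to zero and are almost surely distinct. Everything below applies equally to the second cloud, and no independence between the two lists is used.

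Let $\psi$ be the standard Gaussian density and $\Psi$ its upper tail. Define

$$m(s)=\mathbb E\,n_x^\pm(s)=\sum_i\Psi(s/r_i),\qquad \ell_x(s)=-\log\frac{m(s)}n .$$

Since $\psi(z)/\Psi(z)\asymp1+z$ for $z\ge0$, we have $\ell_x'(s)\asymp1+s$. As $\ell_x(0)=\log2$, it follows that

$$\ell_x(s)\asymp(1+s)^2,\qquad \ell_x'(s)\asymp\sqrt{\ell_x(s)} . \tag{10}$$

**Concentration of the tail counts.** For jointly Gaussian standard variables $Z,Z'$ with correlation $r$, Plackett's identity states that

$$\operatorname{Cov}(\mathbf 1_{Z>z},\mathbf 1_{Z'>z'})=\int_0^r\psi_w(z,z')\,dw,$$

where $\psi_w$ is the bivariate standard Gaussian density with correlation $w$. Explicitly,

$$\frac{\psi_w(z,z')}{\psi(z)\psi(z')}=\frac1{\sqrt{1-w^2}}\exp\frac{2wzz'-w^2(z^2+z'^2)}{2(1-w^2)} .$$

This ratio is bounded when $w=O(\varepsilon)$ and $0\le z,z'=O(\sqrt\lambda)$. The covariance is then $O(\varepsilon\lambda)\Psi(z)\Psi(z')$. Summing over pairs gives

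$$\operatorname{Var}n_x^\pm(s)\le m(s)+O(\varepsilon\lambda)\,m(s)^2\qquad\text{whenever }\ell_x(s)\le\lambda .$$

Set $\ell_0=\lambda-(K+4)\log\lambda$ and $\ell_1=\lambda+K\log\lambda$. If $\ell_x(s)\le\ell_0$, then $m(s)\ge\lambda^{K+4}$, and Chebyshev's inequality gives

$$\mathbb P\big(|n_x^\pm(s)-m(s)|>m(s)/\lambda\big)=O(\lambda^{-K-2}).$$

Apply this bound on a grid of $O(\lambda^2)$ values of $\ell_x$ that covers $[\log2,\ell_0]$, endpoints included, with mesh at most $1/\lambda$. Use monotonicity between grid points. Also, the expected number of points with $\ell_x(|x_i|)>\ell_1$ is $2\lambda^{-K}$. With probability $1-O(\lambda^{-K})$ we therefore have

$$\Big|\log\frac{n_x^\pm(s)}n+\ell_x(s)\Big|\le\frac3\lambda\ \ \text{ whenever }\ell_x(s)\le\ell_0,\qquad \max_i\ell_x(|x_i|)\le\ell_1, \tag{11}$$

together with the same statements for $y$. We work on this event.

**The ambiguous region is small.** Let $(s,t)\in\mathcal A$, and put $\alpha=\ell_x(s)$ and $\beta=\ell_y(t)$. Both lie in $[\log2,\ell_1]$.

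Suppose $\alpha<\ell_0-6/\lambda$. If $\beta\ge\ell_0$, then (11) and monotonicity give $\max I_y(t)<\min I_x(s)$, which is impossible. So $\beta<\ell_0$, and (11) gives $|\alpha-\beta|\le6/\lambda$. The same holds with $\alpha$ and $\beta$ exchanged.

Hence $(\alpha,\beta)$ lies in the strip $|\alpha-\beta|\le6/\lambda$ or in the square $[\ell_0-6/\lambda,\ell_1]^2$. By (10), $ds\,dt\asymp d\alpha\,d\beta/\sqrt{\alpha\beta}$. Integrating over these two sets yields

$$|\mathcal A|=O\Big(\frac{\log\lambda}{\lambda}\Big)+O\Big(\frac{(\log\lambda)^2}{\lambda}\Big)=o(1).$$

**The covariances stay positive.** Choose $s_0,t_0$ with $\ell_x(s_0)=\ell_y(t_0)=1$. Since $\ell_x(0)=\ell_y(0)=\log 2$, (10) gives $s_0\asymp t_0\asymp1$. By (11), each of the counts $n_x^\pm(s_0)$ and $n_y^\pm(t_0)$ is at least $n/4$. For the sorted lists, all terms of the following sum are nonnegative, so

$$C_+=\frac1{n^2}\sum_{i<j}(x_j-x_i)(y_j-y_i)\ge\frac1{16}(2s_0)(2t_0).$$

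Reflecting $y$ gives the same bound for $C_-$. Thus $\min(C_+,C_-)$ is bounded below by a positive constant while $|\mathcal A|=o(1)$, and (2) holds for large $n$. ∎
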